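# BOLTZMANN MACHINES WITH RANDOM HIGH-ORDER INTERACTIONS : FALSE EQUILIBRIUM AND THE COST OF SYNCHRONY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Azencott [Az] proposed to accelerate the Boltzmann machines of [H.S.A.] by running them at constant temperature and updating all neurons simultaneously, and he derived exact learning rules for cliques of any size. Two questions were left open. Beyond pairwise interactions, the synchronous stationary law $M$ is known only as the solution of a linear system. And the *time needed to reach it*, on which any gain of speed depends, was not estimated.

We study both questions for a *generic machine*. It has $N$ binary neurons, none of them clamped, and every clique of cardinal $p$ carries an independent Gaussian weight. This is the $p$-spin energy of [De]. All our results hold with probability tending to one as $N\to\infty$.

We first determine *the exponential order of both worst-case stabilization times*, at any fixed temperature $T$ and for large $p$. With an error $o_p(1)$ which vanishes as $p\to\infty$,

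$$\frac1N\log\tau_{\rm seq}=\frac{\sqrt{2\log2}}{T}+o_p(1),\qquad \frac1N\log\tau_{\rm syn}=\kappa\,\frac{\sqrt{2\log2}}{T}+o_p(1).$$

The constant $\kappa$ does not depend on $T$. It satisfies $2<\kappa<2.365$, and numerically $\kappa\approx2.3645$. Thus *synchronous updating raises the stabilization time to the power $\kappa$*. The reason is that a sequential machine leaves a well by accumulating flips, whereas a synchronous machine repairs its errors at every step and must pay for them again. The cheapest escape turns out to solve a classical problem of search theory [Be], [B.Z.].

A simulation gives the opposite impression. For *every $p\ge4$ and every $T>0$*, start the synchronous machine from a configuration chosen independently of the weights. We prove that after $O(\log N)$ steps its law is within $o(1)$, in total variation, of *the law of $N$ fair coins*, and that it remains so for an exponentially long time.

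At sufficiently high temperature, depending on $p$, this uniform law is asymptotically the true equilibrium $M$. At fixed temperature and large $p$ it is a *false equilibrium*, since $M$ is then carried by a set of vanishing uniform measure.

For pairwise interactions the synchronous chain is reversible and $M$ is explicit [Li], [Pe], [Az]. A modified pairwise rule which restores the Gibbs law is studied in [Ka]. For sequential dynamics, the exponent $\sqrt{2\log 2}/T$ was found for the random energy model in [F.I.K.P.], and exponential lower bounds for $p$-spin energies are in [B.J.], [K.W.]. Our sequential estimate is only a benchmark, proved by standard methods. Mean-field equations describe a bounded number of sweeps [D.G.P.Z.], and they simplify for asymmetric couplings because the reaction term vanishes [M.S.]. We know of no earlier determination of $M$ or of $\tau_{\rm syn}$ for random energies of high order.

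We describe wells by conditioning, as in [EA]. The use of many nearly orthogonal replicas to improve concentration (§7) is an idea of Subag [Su].

## 2. NETWORKS WITH RANDOM INTERACTIONS OF ORDER $p$

Let $S=\{1,\dots,N\}$, $\Omega=\{-1,1\}^S$, $p\ge4$, and $x_C=\prod_{s\in C}x_s$. The *energy* is $U=-H$, and the *local fields* are $h_s$, where

$$H(x)=\sum_{|C|=p}w_Cx_C,\qquad h_s(x)=\sum_{C\ni s}w_Cx_{C-s}.$$

The weights $w_C$ are independent centered Gaussian variables of variance $N/\binom Np$.

Put $\beta=1/T$ and $\varphi(a)=(1+e^{-2\beta a})^{-1}$. When neuron $s$ is updated, it takes the value $y_s$ with probability $\varphi(y_sh_s(x))$. The *sequential dynamics* updates one uniformly chosen neuron per step, and is reversible for $G\propto e^{\beta H}$. The *synchronous dynamics* $(X^t)$ has transition matrix

$$Q(x,y)=\prod_{s\in S}\varphi(y_sh_s(x))$$

and stationary law $M$. The *stabilization times* $\tau_{\rm seq}$, $\tau_{\rm syn}$ are the first times at which the total variation distance to equilibrium is at most $1/4$ from every initial configuration.

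Throughout, $N\to\infty$ with $p,T$ fixed, and "w.h.p." means with probability tending to one over the weights. We write $\pi$ for the uniform law, $d$ for Hamming distance, $q=x\cdot x'/N$ for the overlap, and $E_0=\sqrt{2\log2}$. We write $\mathfrak h$ for the binary entropy, so that a ball of radius $rN\le N/2$ has at most $e^{N\mathfrak h(r)}$ points.

We use the Efron–Stein and Sudakov–Fernique inequalities and Gaussian concentration [B.L.M.]. We also use Gaussian interpolation [Ta]: along the segment of covariances from $\Sigma'$ to $\Sigma$, the derivative of $\mathbf EF$ is $\frac12\sum(\Sigma-\Sigma')_{ij}\mathbf E\,\partial_{ij}F$.

### 2.1. Covariances

Given $x,x'$, let $e_k(A)$ be the average of $x_Bx'_B$ over the $k$-subsets $B$ of $A$. With $v'=p(p-1)/(N-1)$ and $s\ne t$, counting cliques gives

$$\begin{aligned}\mathbf EH(x)H(x')&=Ne_p(S),&\mathbf Eh_s(x)H(x')&=p\,x'_s\,e_{p-1}(S-s),\\ \mathbf Eh_s(x)h_s(x')&=p\,e_{p-1}(S-s),&\mathbf Eh_s(x)h_t(x')&=v'x_tx'_s\,e_{p-2}(S-s-t).\end{aligned}\tag{2.2}$$

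If $|A|=n$, then $e_1e_k=(1-\frac kn)e_{k+1}+\frac kne_{k-1}$. Also $e_k(A)=(1-\frac kn)e_k(A-s)+\frac knx_sx'_se_{k-1}(A-s)$. Hence, for $n\ge N-2$, $k\le p$ and $q_*=|q|+N^{-1/2}$,

$$e_k(A)=q^k+O(1/N),\qquad e_k(A)=O(q_*^k),\qquad e_k(A)-e_k(S)=O(q_*^{k-1}/N).\tag{2.3}$$

Taking $x'=x$ shows that, in law,

$$h(x)=Z+\zeta x,\qquad Z\sim\mathcal N(0,(p-v')I),\quad\zeta\sim\mathcal N(0,v')\ \text{ independent.}\tag{2.4}$$

Moreover $x\cdot h(x)=pH(x)$. The component of $h(x)$ orthogonal to $x$ has norm at most $3\sqrt{pN}$, except with probability $e^{-2N}$. By a union bound, w.h.p. for all $x$,

$$|H(x)|\le E_0N,\qquad\|h(x)\|_1\le p|H(x)|+3\sqrt p\,N,\qquad\|h(x)\|_2=O(\sqrt N).\tag{2.5}$$

Assume (2.5). Since $H$ is multilinear, $|H(x)-H(x')|=O(\sqrt{Nd(x,x')})$. If $y$ has independent coordinates with means $mx_s$, then by Efron–Stein

$$H(y)\ \text{has mean }m^pH(x)\text{ and variance }O(N).\tag{2.6}$$

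### 2.7. A separated set

Put $r=p^{-3/4}$ and $\rho=\exp(-p^{1/4})$. Let $\mathcal C\subset\Omega$ be a maximal set whose distinct points satisfy $|q|\le1-2r$. Then $|\mathcal C|\ge2^{N-1}e^{-N\mathfrak h(r)}$, and $|q|^{p-2}\le\rho$ for distinct points. Both properties survive when $\mathcal C$ is multiplied coordinatewise by a fixed configuration.

## 3. STABILIZATION TIMES AND EQUILIBRIUM

For $u\ge0$ define

$$V(u)=\inf\Big\{\sum_{k\ge0}u_{k+1}e^{-u_k}\ :\ u_0=u,\ u_k\ge0,\ u_k\to\infty\Big\},\qquad\kappa=V(0).$$

This is the one-sided linear search problem for an exponentially distributed target, studied in [B.Z.]. Clearly

$$V(u)\le u'e^{-u}+V(u')\qquad\text{for all }u,u'\ge0.\tag{3.1}$$

**3.2. LEMMA.—** *One has $2<\kappa<2.365$. Moreover $V(u)<\kappa$ for $u>0$, and $V(u)\to0$ as $u\to\infty$.*

*Proof.—* The sequence $0,\ 0.75,\ 2.1,\ 3.9,\ 6,\ 8,\ 10,\dots$ gives the upper bound on $\kappa$. The sequence $u_k=u+k$ gives $V(u)\to0$.

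Let $f(u)=(2+u)e^{-u}$ and $D(u,u')=u'e^{-u}+f(u')-f(u)$. If $u'\le u$, then $D\ge0$ because $f$ decreases. If $u'=u+a$ with $a\ge0$, then $e^uD=a-2+(2+a+u)e^{-a}$, which is positive unless $u=a=0$. So $D$ is bounded away from zero on $\{u\le1\le u'\}$. A sequence starting at $0$ costs $2+\sum D(u_k,u_{k+1})$, whence $\kappa>2$.

Finally, take any sequence starting at $0$, and replace by the single term $u$ all the terms preceding the first one above $u/2$. This saves at least $\frac u2(e^{-u/2}-e^{-u})$. ∎

**3.3. THEOREM.—** *Fix $T>0$ and $\varepsilon>0$. For $p\ge p_0(T,\varepsilon)$, w.h.p.*

$$\Big|\frac1N\log\tau_{\rm seq}-\beta E_0\Big|\le\varepsilon,\qquad\Big|\frac1N\log\tau_{\rm syn}-\kappa\beta E_0\Big|\le\varepsilon.$$

**3.4. THEOREM.—** *For every $p\ge4$ and $T>0$ there are $c,C>0$ such that, for any initial configuration $x$ chosen independently of the weights,*

$$\max_{C\log N\le t\le e^{cN}}\|Q^t(x,\cdot)-\pi\|_{TV}\longrightarrow0\quad\text{in probability.}$$

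**3.5. THEOREM.—** *(i) For every $p\ge4$ and $T\ge T_1(p)$, $\|M-\pi\|_{TV}\to0$ in probability.*

*(ii) Let $T>0$ and $u>0$ satisfy*

$$\beta E_0V(u)<\max_{0\le E\le E_0}\big(\kappa\beta E-E^2/2\big).\tag{3.6}$$

*For $p\ge p_0(T,u)$ there is $c>0$ such that w.h.p. $M\{|U|\le E_0e^{-u}N\}\le e^{-cN}$.*

By Lemma 3.2, condition (3.6) holds *for any $T$* when $u$ is large. The set in (ii) has $\pi$-measure tending to one, so $M$ and $\pi$ are then asymptotically singular. Condition (3.6) also holds *for any $u$* when $T$ is small, and $M$ is then carried by nearly extreme values of $|U|$.

## 4. THE WELLS OF THE ENERGY

Put $u_\sigma(x)=2p\,d(x,\sigma)/N$ and $n_L=\lceil LN/2p\rceil$.

**4.1. LEMMA.—** *Fix $0<E<E_0$, $L\ge1$ and $0<\eta<\log2-E^2/2$. For $p$ large, w.h.p. $\mathcal C$ contains at least $\exp N(\log2-E^2/2-\eta)$ points $\sigma$, called* wells, *with the following properties. One has $H(\sigma)\ge EN$, and whenever $d(x,\sigma)\le n_L$ and $\Delta\subset S$, $|\Delta|\le n_L$,*

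$$H(x)\le e^{-u_\sigma(x)}H(\sigma)+\eta N,\qquad\sum_{s\in\Delta}\sigma_sh_s(x)\ge p|\Delta|Ee^{-u_\sigma(x)}-\eta N.\tag{4.2}$$

*Proof.—* Regress the two left-hand sides on $H(\sigma)$. By (2.2), their conditional means are

$$(q^p+O(1/N))H(\sigma)\qquad\text{and}\qquad p|\Delta|(q^{p-1}+O(1/N))H(\sigma)/N,$$

where $q=1-u_\sigma(x)/p$. Both powers of $q$ equal $e^{-u_\sigma(x)}+o_p(1)$. When $EN\le H(\sigma)\le E_0N$, it is therefore enough that all the residuals be at most $\eta N/2$ in absolute value.

The residuals are independent of $H(\sigma)$. Their variances are at most $\max(N,\,pn_L+v'n_L^2)\le L^2N$, and there are $O(e^{2N\mathfrak h(L/p)})$ of them. So for $p$ large they fail to be this small with probability at most $e^{-2\gamma N}$, where $\gamma=\min(\eta/2,\eta^2/20L^2)$.

Split $\mathcal C$ into groups of $\lceil e^{N(E^2/2+\gamma)}\rceil$ points, discarding the remainder. In one group, the expected number of points with $H(\sigma)\ge EN$ and a large residual tends to zero. By Sudakov–Fernique and concentration, the maximum of $H$ on the group is w.h.p. at least $N\sqrt{(1-2\rho)(E^2+2\gamma)}-o(N)$. This exceeds $EN$ for $p$ large. Each group thus contains a well w.h.p., and by Markov's inequality at least half of the groups do. ∎

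For $p$ large, the balls of radius $n_L$ around distinct wells are disjoint.

## 5. STABILIZATION IN THE SEQUENTIAL CASE

We prove the first half of Theorem 3.3.

Of two wells, one has a ball of radius $n_L$ with $G$-measure at most $1/2$. By (4.2), the ratio of the measure of its bounding sphere to the measure of the ball is at most

$$\exp N\big[\mathfrak h(L/p)-\beta E(1-e^{-L})+\beta\eta\big].$$

The bottleneck inequality [L.P., Ch. 7] bounds $\tau_{\rm seq}$ below by one quarter of the inverse of this ratio. Taking $E$ near $E_0$, $L$ large and $\eta$ small gives the lower bound.

For the upper bound, fix $\eta>0$. Given $x$, draw $y$ from $\pi$, and replace each $x_s$ by $y_s$ at an independent uniform time in $[0,1]$. This gives a path $x=x^0,\dots,x^N=y$. Call it *good* if $H\ge\min(H(x),0)-\eta N$ along it. Apply (2.6) on a fine grid of times, and the continuity of $H$ in between. Uniformly in $x$, the path is good with probability at least $9/10$.

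Joining two configurations through the same $y$, we get for every $f$

$$\operatorname{Var}_Gf\le CN\sum_xG(x)\,\mathbf E\Big[1_{\rm good}\sum_j\big(f(x^j)-f(x^{j-1})\big)^2\Big].$$

A good path from $x$ through $z$ satisfies $G(x)\le e^{\beta(E_0+\eta)N}G(z)$, and each kernel $x\mapsto x^j$ is doubly stochastic. The total weight of an edge $\{z,z'\}$ in the sum is thus at most $2Ne^{\beta(E_0+\eta)N}\min(G(z),G(z'))$. The conductance of this edge is at least $\min(G(z),G(z'))/2N$.

The inverse spectral gap is therefore $O(N^3e^{\beta(E_0+\eta)N})$. The sequential kernel is positive semidefinite and $\log(1/\min G)=O(N)$. The spectral bound on mixing times [L.P., Ch. 12] completes the proof.

## 6. THE SYNCHRONOUS CASE : TIME SPENT IN A WELL

**6.1. PROPOSITION.—** *Fix $T>0$, $0<E<E_0$ and a small $\varepsilon>0$. For $p$ large, w.h.p. there are at least $\exp N(\log2-E^2/2-\varepsilon)$ points $\sigma$, lying in disjoint sets $B_\sigma$, with the following property. The synchronous chain started at $\sigma$ stays in $B_\sigma$ for $t_1=\lfloor e^{N(\kappa\beta E-\varepsilon)}\rfloor$ steps with probability at least $9/10$.*

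*Proof.—* Choose $\theta>0$ small, then $L\ge1$ with $V(L)\le\theta$, then $\eta\le\varepsilon$ with $4\eta\le\theta^2Ee^{-L}$. Let $\sigma$ be a well. Put $B_\sigma=\{u_\sigma<L\}$ and $\bar u=\min(u_\sigma,L)$.

Let $x\in B_\sigma$ and $u=\bar u(x)$. If $\bar u(X^1)=u'$, then $X^1$ differs from $\sigma$ on all of some set $\Delta$ with $Nu'/2p\le|\Delta|\le n_L$. For a given $\Delta$, this has probability

$$\prod_{s\in\Delta}\varphi(-\sigma_sh_s(x))\le\exp\Big(-2\beta\sum_{s\in\Delta}\sigma_sh_s(x)\Big).$$

By (4.2) and a union bound over $\Delta$, for $p$ large,

$$Q(x,\{\bar u=u'\})\le\exp\big(-\beta N(Eu'e^{-u}-3\eta)\big).\tag{6.2}$$

Let $b=(1-\theta)\beta E$ and $\Phi=e^{-bNV(\bar u)}$. If $u'<\theta$, then $V(u')\ge\kappa-\theta$ by (3.1). If $u'\ge\theta$, then (6.2), (3.1) and the choice of $\eta$ show that the value $u'$ contributes at most $e^{-\beta\eta N}\Phi(x)$ to $Q\Phi(x)$. Since $\bar u$ takes at most $N+1$ values, for large $N$

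$$Q\Phi\le\Phi+e^{-bN(\kappa-\theta)}\qquad\text{on }B_\sigma.$$

Now $\Phi(\sigma)=e^{-bN\kappa}$, while $\Phi\ge e^{-bN\theta}$ outside $B_\sigma$. By optional stopping, the chain leaves $B_\sigma$ within $t$ steps with probability at most $(t+1)e^{-bN(\kappa-2\theta)}$. For $\theta$ small this proves the statement. ∎

The laws at time $t_1$ of the chains issued from two wells are at distance at least $4/5$. Hence $\tau_{\rm syn}>t_1$, and taking $E$ near $E_0$ gives the synchronous lower bound of Theorem 3.3.

## 7. THE SYNCHRONOUS CASE : REACHING EVERY CONFIGURATION

For the matching bound we must escape from *every* configuration at the same cost, and then reach *every* target at negligible further cost. Put

$$\mathcal A(u)=\{x:|H(x)|\le(E_0e^{-u}+p^{-1/2})N\}.$$

Under (2.5), $\mathcal A(0)=\Omega$. Write $z^\Delta$ for $z$ with the spins of $\Delta$ reversed. Since $\varphi(-a)=e^{-2\beta a}\varphi(a)$,

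$$Q(x,z^\Delta)\ge Q(x,z)\exp\Big(-2\beta\sum_{s\in\Delta}|h_s(x)|\Big).\tag{7.1}$$

**7.2. LEMMA.—** *Assume (2.5), and fix $u\ge0$ and $0\le u'\le p$. Uniformly in $x\in\mathcal A(u)$,*

$$Q(x,\mathcal A(u'))\ge\exp\big(-\beta Nu'(E_0e^{-u}+4p^{-1/2})-o(N)\big).$$

*Proof.—* Draw $z$ from $Q(x,\cdot)$, and put each neuron in $\Delta$ independently with probability $u'/2p$. By (2.6), $z^\Delta\in\mathcal A(u')$ with probability $1-o(1)$. By Chebyshev's inequality, also with probability $1-o(1)$,

$$\sum_{s\in\Delta}|h_s(x)|\le\frac{u'}{2p}\|h(x)\|_1+o(N).$$

Some fixed $\Delta$ therefore satisfies this inequality together with $Q(x,\{z:z^\Delta\in\mathcal A(u')\})\ge1/2$. Apply (7.1) and (2.5). ∎

Let $z(J)$ be the subcube of configurations which agree with $z$ outside $J$.

**7.3. LEMMA.—** *Fix $T,\varepsilon>0$. For $p$ large there is an integer $\ell=O(\sqrt p)$, independent of $N$, such that w.h.p.*

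$$\sum_{x\in z(J)}Q^\ell(x,y)\ge2^{-N}e^{-\varepsilon N}$$

*for all $y,z\in\Omega$ and all $J\subset S$ with $|J|=\lfloor p^{-2/3}N\rfloor$.*

*Proof.—* There are at most $8^N$ triples $(y,z,J)$. Fix one. We show that it fails with probability at most $e^{-3N}$.

For $\xi\sim\mathcal N(0,p)$, the event $|\xi|\le1$ shows that

$$\mathbf E[-2\varphi(\xi)\log\varphi(\xi)]\ge2a,\qquad\text{where }a=c(T)/\sqrt p.$$

Put $\ell=2+\lceil2\log2/a\rceil$, $k=p^3$ and $\gamma=2\mathfrak h(r)$. For $p$ large we have $a\ge3\gamma$ and $p^{-2/3}\log2>5\gamma$. Moreover $\ell\gamma=o_p(1)$.

By averaging, we can translate $\mathcal C$ so that it contains at least the fraction $2^{-N}|\mathcal C|$ of $z(J)$. We can then choose disjoint subsets $\mathcal C_{i,t}\subset\mathcal C$, for $i\le k$ and $t\le\ell$, such that

- $\mathcal C_{i,1}\subset z(J)$ has $\lceil e^{4\gamma N}\rceil$ points;
- for $t\ge2$, $\mathcal C_{i,t}$ has $\theta2^N=\lceil2^Ne^{-\gamma N}\rceil$ points.

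With $x^{\ell+1}=y$, define

$$F_i=\log\sum_{x^1\in\mathcal C_{i,1},\dots,x^\ell\in\mathcal C_{i,\ell}}\ \prod_{t=1}^{\ell}Q(x^t,x^{t+1}).$$

Each $e^{F_i}$ is a lower bound for the sum in the statement.

*(a) Concentration.* By (2.2), the absolute values of the entries of $\mathbf Eh(x)h(x')^{\mathsf T}$ add up to $p^2N$ if $x=x'$. They add up to at most $2p^2\rho N$ for distinct points of $\mathcal C$.

Consider $\sum_iF_i$ as a function of the standardized weights. Its gradient is a convex combination of gradients of linear forms $\sum_{i,t}b_{i,t}\cdot h(x^{i,t})$, with $k\ell$ distinct points $x^{i,t}\in\mathcal C$ and $\|b_{i,t}\|_\infty\le2\beta$. The squared norm of such a gradient is the variance of the form. For $p$ large this is at most

$$4\beta^2p^2N(k\ell+2k^2\ell^2\rho)\le8\beta^2p^2k\ell N.$$

So $k^{-1}\sum F_i$ falls $\varepsilon N/2$ below its mean with probability at most $\exp(-\varepsilon^2kN/64\beta^2p^2\ell)$. This is at most $e^{-3N}$ for $p$ large. It remains to bound each $\mathbf EF_i$ from below.

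*(b) Independent rows.* Let $F_i^0$ be defined like $F_i$, but with the vectors $h(x)$ independent for distinct $x$, each having the law (2.4).

For $x\ne x'$, a mixed derivative of $F_i$ in $h_s(x)$ and $h_{s'}(x')$ is a covariance under the normalized weights on paths. It is bounded by $4\beta^2[P(x,x')+P(x)P(x')]$, where $P$ is the probability that the path visits the points indicated. These bounds add up to at most $8\beta^2\ell^2$ over $x,x'$. Gaussian interpolation gives

$$|\mathbf EF_i-\mathbf EF_i^0|\le8\beta^2\ell^2p^2\rho N=o_p(1)N.$$

*(c) A second moment.* In the independent model write $h(x)=Z(x)+\zeta(x)x$ and $Q^0(x,x')=\prod_s\varphi(x'_sZ_s(x))$. Put

$$R(x,x')=Q^0(x,x')\,1\{Q^0(x,x')\le e^{-aN}\}\,1\{|\zeta(x)|\le N^{-1/2}\}.$$

Then $Q\ge e^{-2\beta\sqrt N}R$, and the rows of $R$ are independent with sums at most one. By symmetry $\mathbf ER(x,x')=c_N2^{-N}$ for all $x,x'$. By the choice of $a$ and the law of large numbers, $c_N$ is bounded away from zero.

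Let $\nu_1$ be the uniform law on $\mathcal C_{i,1}$, and let $\nu_{t+1}$ be the restriction of $\nu_tR/(c_N\theta)$ to $\mathcal C_{i,t+1}$. Write $m_t$ for the mass of $\nu_t$, and $d_t=\mathbf E\sum_x\nu_t(x)^2$. The rows indexed by $\mathcal C_{i,t}$ are independent of $\nu_t$. Hence $\mathbf Em_t=1$ and

$$\mathbf Em_{t+1}^2\le\mathbf Em_t^2+\frac{d_t}{(c_N\theta)^2},\qquad d_{t+1}\le\frac{\mathbf Em_t^2}{\theta2^N}+\frac{e^{-aN}}{c_N\theta}\,d_t.$$

By induction, for large $N$ and $t\le\ell$,

$$\mathbf Em_t^2\le2,\qquad d_t\le e^{-4\gamma N-(t-1)aN/2}+3\cdot2^{-N}e^{\gamma N}.$$

The variable $W=2^N\nu_\ell R(y)/c_N$ has mean one, and $\mathbf EW^2\le2+2^Ne^{-aN}d_\ell/c_N\le3$. By the Paley–Zygmund inequality, $W\ge1/2$ with probability at least $1/12$. On this event

$$F_i^0\ge-N\log2-\ell\gamma N-o(N).$$

As in (a), $F_i^0$ has fluctuations of order $\sqrt N$, so $\mathbf EF_i^0$ obeys the same bound. With (a) and (b), this proves the lemma. ∎

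**7.4. PROPOSITION.—** *Fix $T,\varepsilon>0$ and $u\ge0$. For $p$ large there is $t_0$, independent of $N$, such that w.h.p.*

$$Q^{t_0}(x,y)\ge2^{-N}\exp\big(-N(\beta E_0V(u)+\varepsilon)\big)\qquad\text{for all }x\in\mathcal A(u),\ y\in\Omega.$$

*Proof.—* Take a nearly optimal sequence for $V(u)$. Stop it at a large term, and continue by unit steps until $\log p$ is exceeded. Its cost is as close to $V(u)$ as we wish, and its terms add up to $O(\log^2p)$. By Lemma 7.2, the chain reaches $\mathcal A(\log p)$ in that number of steps with probability at least $\exp(-N(\beta E_0V(u)+\varepsilon/3))$.

For $x'\in\mathcal A(\log p)$ we have $\|h(x')\|_1\le5\sqrt pN$. Let $J$ consist of the $\lfloor p^{-2/3}N\rfloor$ neurons with the smallest $|h_s(x')|$. By (7.1), every point of a subcube $z(J)$ receives from $x'$ at least the mass

$$Q(x',z(J))\,2^{-|J|}\exp(-10\beta p^{-1/6}N).$$

Apply Lemma 7.3 with $\varepsilon/3$, and sum over the subcubes. For $p$ large we get $Q^{\ell+1}(x',y)\ge2^{-N}e^{-2\varepsilon N/3}$. ∎

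For $u=0$, this is the Doeblin condition $Q^{t_0}(x,\cdot)\ge e^{-N(\kappa\beta E_0+\varepsilon)}\pi$ for all $x$. Hence $\tau_{\rm syn}\le3t_0e^{N(\kappa\beta E_0+\varepsilon)}$, and *Theorem 3.3 is proved.*

## 8. THE STATIONARY MEASURE FOR LARGE $p$

We prove Theorem 3.5 (ii). Choose $E\in(0,E_0)$ with $\kappa\beta E-E^2/2>\beta E_0V(u)$, and a small $\varepsilon$. Among the disjoint sets of Proposition 6.1, some $B=B_\sigma$ satisfies

$$M(B)\le\exp\big(-N(\log2-E^2/2-\varepsilon)\big).$$

Let $(Y^t)_{t\in\mathbb Z}$ be the stationary synchronous chain. For the multiples $j$ of $t_0$ in $[0,t_1]$, consider the events

$$\{Y^{-j-t_0}\in\mathcal A(u)\setminus B,\quad Y^{-j}=\sigma,\quad Y^{-j},\dots,Y^0\in B\}.$$

They are disjoint, and each implies $Y^0\in B$. Propositions 6.1 and 7.4 give

$$M(B)\ge\frac{t_1}{2t_0}\,M(\mathcal A(u)\setminus B)\,2^{-N}e^{-N(\beta E_0V(u)+\varepsilon)}.$$

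Consequently

$$M(\mathcal A(u))\le M(B)+\exp N\big(\beta E_0V(u)-\kappa\beta E+E^2/2+4\varepsilon\big).$$

Both terms are exponentially small for $\varepsilon$ small, which proves the statement.

## 9. THE APPARENT EQUILIBRIUM

Now $p\ge4$ and $T>0$ are arbitrary and fixed. We split a synchronous step in two. The first half nearly preserves a product law. The second half is a noise which does not depend on the weights, and we use its hypercontractivity to pass from one step to exponentially many.

All the constants of this section can be taken uniform for $T\ge1$, by compactness of $\beta\in[0,1]$.

### 9.1. Splitting a step

For $0<\omega\le1/2$, put

$$\psi_0(a)=2\omega\varphi(a)\varphi(-a),\qquad\psi_{\pm1}(a)=\varphi(\pm a)-\tfrac12\psi_0(a).$$

These functions are positive and add up to one, and their logarithms have bounded derivatives of all orders. They are *log-concave*. For $\psi_1$, this follows by differentiating twice $b+\log(1-\omega+e^b)-2\log(1+e^b)$, where $b=2\beta a$.

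For $z\in\{-1,0,1\}^S$, let $Q_1(x,z)=\prod_s\psi_{z_s}(h_s(x))$. Then $Q=Q_1P$, where $P$ replaces each $0$ by an independent fair sign.

With $Z$ as in (2.4), put $\Psi_j(m)=\mathbf E\psi_j(Z_s+m)$ and $\mu_j=\Psi_j(0)$. The product law $\mu$ with these marginals satisfies $\mu P=\pi$. We shall use Prékopa's theorem [Pr]: convolution with a Gaussian law preserves log-concavity.

For $\xi,\xi'$ centered Gaussian with variance $p$ and correlation $\varrho$, define

$$\Lambda(\varrho)=\sum_j\frac{\mathbf E\,\psi_j(\xi)\psi_j(\xi')}{\mathbf E\,\psi_j(\xi)},\qquad I(q)=\log2-\mathfrak h\Big(\frac{1-q}2\Big).$$

**9.2. LEMMA.—** *For $\omega$ small enough, $\Lambda(q^{p-1})<e^{I(q)}$ whenever $0<|q|\le1$.*

*Proof.—* By the Hermite expansion, $\Lambda$ is a power series with nonnegative coefficients. Also $\Lambda(0)=1$ and $\Lambda(1)\le3$. It is thus enough to treat $\Lambda(q^3)$ for $q>0$. For $q<1/4$ we have $\Lambda(q^3)\le1+2q^3<e^{I(q)}$.

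As $\omega\to0$, $\Lambda$ tends uniformly to $1+\mathbf E\tanh(\beta\xi)\tanh(\beta\xi')$. This limit is less than $2=e^{I(1)}$ at $\varrho=1$. For $\varrho\ge0$ it can only increase when $\tanh$ is replaced by the sign function, as one sees by folding the integral onto the positive quadrant. So it remains to check that

$$1+\tfrac2\pi\arcsin q^3<e^{I(q)}\qquad(0<q<1).$$

For $q\le0.9$, use $e^{I(q)}\ge1+q^2/2+5q^4/24$. After subtracting $1$ and dividing by $q^3$, the left side increases and this lower bound decreases. It suffices to compare them at $q=0.9$, where $\frac2\pi\arcsin q^3<0.53$ and $q^2/2+5q^4/24>0.54$.

For $q\ge0.9$, put $f=(1-q)/2\le0.05$. Since $e^{I(q)}\ge2-2\mathfrak h(f)$, it suffices that $\mathfrak h(f)<\pi^{-1}\arccos q^3$. Indeed

$$\mathfrak h(f)\le f(1+\log(1/f))\le0.9\sqrt f,\qquad\arccos q^3\ge\sqrt{2(1-q^3)}\ge3.2\sqrt f.\qquad∎$$

We fix such an $\omega$.

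**9.3. PROPOSITION.—** *For every integer $k\ge2$ there are $c>0$ and a kernel $0\le R_1\le Q_1$, depending on the weights, such that $g=\pi R_1/\mu$ satisfies*

$$\mathbf E\,[1-\mu(g)]\le e^{-cN},\qquad\mathbf E\,\mu(g^k)=O(1),\qquad\mathbf E\,\mu((g-1)^2)\to0.$$

*Proof.—* We shall choose $\delta$ small, and then $\varepsilon$ small. The constants $C$ depend on neither. Let $n_j=\#\{s:x_sz_s=j\}$. Call $(x,z)$ *balanced* if $|n_j-N\mu_j|\le\varepsilon N$ for all $j$. By (2.4), the unbalanced pairs have exponentially small expected mass under $\pi(x)Q_1(x,z)$.

*(a) Two configurations with any overlap.* Let $(x,z)$ and $(x',z)$ be balanced, and put $S_\pm=\{s:x_s=\pm x'_s\}$. By (2.2), the pairs $(x_sh_s(x),x_sh_s(x'))$ are exchangeable within each class $S_\pm$. Their deviations from the class means are independent of those means, and independent between the two classes. These deviations are distributed like the deviations of independent Gaussian pairs, whose variances are $p+O(1/N)$ and whose covariance is $pq^{p-1}+O(1/N)$.

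Condition on the class means. Since $\log\psi_j$ is Lipschitz, replacing the deviations by the independent pairs themselves costs a factor $e^{O(\sqrt N)}$. The conditional expectation of $Q_1(x,z)Q_1(x',z)$ then becomes a product of factors $\Theta_{x_sz_s}(m)$. Here $m\in\mathbb R^2$ is the mean of the class of $s$, and

$$\Theta_j(m)=\mathbf E\,\psi_j(\xi+m_1)\psi_j(\xi'+m_2),$$

with $(\xi,\xi')$ one of the independent pairs of that class.

Each $\Theta_j$ is log-concave, and $\Theta_{-j}(m)=\Theta_j(-m)$. Hence

$$\Theta_0(m)\le\Theta_0(0),\qquad\Theta_1(m)\Theta_{-1}(m)\le\Theta_1(0)^2.$$

By balance, $|\sum_{S_\pm}x_sz_s|=\frac12|x\cdot z\pm x'\cdot z|\le2\varepsilon N$. So within the classes all but $4\varepsilon N$ of the factors $\Theta_{\pm1}$ can be paired. We bound the unpaired ones by $1$. Summing over the $z$ which are balanced with both $x$ and $x'$,

$$\sum_z\frac{\mathbf E\,Q_1(x,z)Q_1(x',z)}{\mu(z)}\le e^{C\varepsilon N+o(N)}\Lambda(q^{p-1})^N.\tag{9.4}$$

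*(b) Truncation.* Let $\Gamma(x,z)$ be the sum of $\pi(x')Q_1(x',z)/\mu(z)$ over the $x'$ which are balanced with $z$ and satisfy $|x\cdot x'|>\delta N$. The overlap $q$ has $\pi$-probability at most $e^{-NI(q)}$. By (9.4) and Lemma 9.2, if $\varepsilon$ is small in terms of $\delta$, there is $c'>0$ such that

$$\mathbf E\sum_{\text{balanced}}\pi(x)Q_1(x,z)\Gamma(x,z)\le e^{-2c'N}.$$

Let $R_1=Q_1$ on the balanced pairs with $\Gamma\le e^{-c'N}$, and $R_1=0$ elsewhere. The first assertion follows from Markov's inequality.

Expanding $g^k$, we also get

$$g^k\le g_k+k^2e^{-c'N}g^{k-1}.\tag{9.5}$$

Here $g_k(z)$ is the sum of $\prod_a\pi(x^a)Q_1(x^a,z)/\mu(z)$ over the tuples $(x^1,\dots,x^k)$ which are balanced with $z$ and have all mutual overlaps in $[-\delta,\delta]$. The same holds with $2$ in place of $k$.

*(c) Decoupling.* For such a tuple, let $q_*$ be $N^{-1/2}$ plus the largest absolute mutual overlap. Let $m\sqrt N$ be the maximum, over $j$ and $a\ne b$, of

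$$\Big|\sum_{s:z_s=j}x_s^a\Big|\qquad\text{and}\qquad\Big|\sum_{s:z_s=j}x_s^ax_s^b\Big|.$$

Then $Nq_*^2\le C(1+m^2)$. We claim that

$$\mathbf E\prod_aQ_1(x^a,z)\le e^{Cq_*(1+m^2)}\prod_a\mathbf E\,Q_1(x^a,z).\tag{9.6}$$

Write the covariance of $(h(x^a))_{a\le k}$ as $D+\Sigma_1+\Sigma_2$. Here $D$ is its block diagonal part, and $\Sigma_2$ has off-diagonal blocks $v'e_{p-2}(S)\,x^b(x^a)^{\mathsf T}$, with $e_{p-2}$ computed for the pair $x^a,x^b$. By (2.3), *and because $p\ge4$*, the absolute entries of $\Sigma_1$ add up to at most $CNq_*^3$, and $\|\Sigma_2\|\le Cq_*^2$. In particular $D+\Sigma_2$ is positive definite for $\delta$ small.

The second derivatives of $\prod_aQ_1(x^a,z)$ in the fields are bounded by $C$ times this product. By Gaussian interpolation, removing $\Sigma_1$ therefore costs a factor $e^{CNq_*^3}$.

Next, $\Sigma_2\le\Sigma_3$, where $\Sigma_3$ is block diagonal with $a$-th block $Cq_*^2N^{-1}\sum_{b\ne a}x^b(x^b)^{\mathsf T}$. The difference has bounded rank and norm $O(q_*^2)$. The Gaussian density with covariance $D+\Sigma_2$ is thus at most $1+Cq_*^2$ times the one with covariance $D+\Sigma_3$.

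Under the latter law, the $k$ fields are independent and have the form

$$Z+\zeta x^a+\sum_{b\ne a}\zeta_bx^b,$$

with independent $\zeta_b$ of variance $Cq_*^2/N$. Integrate over $Z$, and bound each concave function $\log\Psi_{z_s}$ by its tangent at $\zeta x_s^a$. For a given value of $z_s$, the slope is an affine function of $x_s^a$ with bounded coefficients. The total coefficient of $\zeta_b$ is therefore at most $Cm\sqrt N$ in absolute value. Integrating over the $\zeta_b$ costs $e^{Cq_*^2m^2}$, and (9.6) follows.

*(d) One configuration.* Put $L_j=\log(\Psi_j/\mu_j)$. By (2.4),

$$A(x,z):=\frac{\mathbf E\,Q_1(x,z)}{\mu(z)}=\mathbf E_\zeta\exp\sum_jn_jL_j(\zeta).$$

Let $l=L_1'(0)$ and $\mathcal I=(1-\mu_0)l^2$. Since $\sum_j\Psi_j=1$, we have $\sum_j\mu_jL_j''(0)=-\mathcal I$. Also $\sum_jn_jL_j'(0)=l\,x\cdot z$.

Let $(x,z)$ be balanced. For $|\zeta|\le8p^2(l+1)\varepsilon$, Taylor's formula bounds the exponent by $l\zeta\,x\cdot z-(\mathcal I-C\varepsilon)N\zeta^2/2$. For larger $|\zeta|$, concavity bounds it by $N\zeta^2/4p^2$. Since $v'\le p^2/N$, for $\varepsilon$ small we obtain

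$$A(x,z)\le C\exp\frac{(l\,x\cdot z)^2}{N(2\mathcal I+p^{-2})}.$$

Given $z$, and for $x$ drawn from $\pi$, the variable $l\,x\cdot z$ is subgaussian with variance parameter $l^2(N-n_0)\le N(\mathcal I+C\varepsilon)$. So there is $\gamma>0$, independent of small $\varepsilon$, such that

$$\sum_x\pi(x)A(x,z)^{1+\gamma}1_{\rm balanced}\le C\qquad\text{for all }z.\tag{9.7}$$

*(e) Conclusion.* For independent uniform $x^1,\dots,x^k$, the variable $m$ is subgaussian, uniformly in $z$. By (9.6), (9.7) and Hölder's inequality, $\mathbf E\mu(g_k)=O(1)$ once $\delta$ is small. By (9.5), $\mathbf E\mu(g^k)=O(1)$.

Moreover $q_*(1+m^2)\to0$ in probability. The same bounds therefore give

$$\mathbf E\mu(g^2)\le\mu(\bar A^2)+o(1),\qquad\text{where }\bar A(z)=\sum_x\pi(x)A(x,z)1_{\rm balanced}\le C.$$

Given $\zeta$, and for uniform $x$, the $z_s$ are independent with law $\frac12(\Psi_j(\zeta)+\Psi_j(-\zeta))=\mu_j+O(\zeta^2)$. Their joint law is thus within $O(\sqrt N\zeta^2)$ of $\mu$ in total variation, and this has mean $o(1)$. Hence $\bar A\le1+o(1)$ in $\mu$-probability, and $\mathbf E\mu(g^2)\le1+o(1)$. Since $\mathbf E\mu(g)\to1$, the proof is complete. ∎

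### 9.8. Proof of Theorem 3.4

Choose $\alpha_2>2$ with $(1-\mu_0)(\alpha_2-1)^{\alpha_2/2}\le1$ for large $N$. For a fair sign $y$ and real $a$, Bonami's inequality [Bo] gives $\mathbf E|1+ay|^{\alpha_2}\le(1+(\alpha_2-1)a^2)^{\alpha_2/2}$. Comparing derivatives in $a^2$, we deduce

$$\mu_0+(1-\mu_0)\mathbf E|1+ay|^{\alpha_2}\le(1+a^2)^{\alpha_2/2}.$$

Such inequalities tensorize [Bo], [A.G.]. Thus

$$\|Pf\|_{L^{\alpha_2}(\mu)}\le\|f\|_{L^2(\pi)}.$$

By the Walsh expansion we also have $\|Pf\|_2^2\le(1-\mu_0)\|f\|_2^2$ when $\pi(f)=0$.

Take $k$ so large that $\alpha_1=\alpha_2(1-1/k)>2$, and put $R=R_1P\le Q$. By Proposition 9.3, w.h.p. $\|g\|_k\le\log N$, $\|g-1\|_{\alpha_2/(\alpha_2-2)}=o(1)$, $\|g-1\|_2=o(1)$, and $\|1-R1\|_2\le e^{-cN/4}$.

Jensen's inequality gives $\pi(|Rf|^\alpha)\le\mu(g|Pf|^\alpha)$ for $\alpha\ge1$. By Hölder's inequality there is then a constant $\lambda<1$ such that

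$$\|Rf\|_{\alpha_1}\le(\log N)\|f\|_2\ \text{ for all }f,\qquad\|Rf\|_2\le\lambda\|f\|_2\ \text{ if }\pi(f)=0.\tag{9.9}$$

Let $f_t$ be the density of $\nu R^t$ with respect to $\pi$, for any initial law $\nu$. Let $m_t\le1$ be its mass. Dualize (9.9), and use interpolation between $L^1$ and $L^2$ for the first inequality. This yields

$$\|f_{t+1}\|_2\le(\log N)\|f_t\|_2^{2/\alpha_1},\qquad\|f_{t+1}-m_{t+1}\|_2\le\lambda\|f_t-m_t\|_2+\|g-1\|_2.$$

Initially $\|f_0\|_2\le2^{N/2}$. The first recursion brings this norm down to a power of $\log N$ in $O(\log N)$ steps. The second then gives $\|f_t-m_t\|_2=o(1)$, uniformly in $\nu$ and in $t\ge C\log N$. Finally,

$$\|\nu Q^t-\pi\|_{TV}\le1-m_t+\|f_t-m_t\|_2.$$

For $\nu=\pi$, the norms $\|f_t\|_2$ are at most a power of $\log N$ at all times. The loss $m_t-m_{t+1}$ is at most $\|f_t\|_2\|1-R1\|_2$. Hence $m_t=1-o(1)$ up to time $e^{cN/8}$. By Markov's inequality the same is true for $\nu=\delta_x$, for all but a fraction $o(1)$ of the configurations $x$.

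This proves the theorem for a uniformly drawn $x$. The law of the weights is invariant under $w_C\mapsto w_Cx_C$, so it holds for each fixed $x$. ∎

### 9.10. Proof of Theorem 3.5 (i)

We have just shown that $\|\pi Q^t-\pi\|_{TV}\to0$ at $t=\lfloor e^{cN}\rfloor$, for some $c>0$ independent of $T\ge1$. On the other hand $\varphi(a)\ge\frac12e^{-2\beta|a|}$, so (2.5) gives

$$Q(x,y)\ge2^{-N}\exp\big(-2\beta N(pE_0+3\sqrt p)\big).$$

If $2\beta(pE_0+3\sqrt p)<c$, this Doeblin condition implies $\|\pi Q^t-M\|_{TV}\to0$ at the same time $t$. ∎

## 10. CONSEQUENCES FOR LEARNING

### 10.1. Interpretation

The learning rules of [Az] replace equilibrium expectations by averages along a simulation, which is run until they stabilize. This is correct in the limit for each fixed $N$.

For the machines studied here, Theorem 3.4 shows that *every bounded score appears to stabilize within $O(\log N)$ steps*, in the sense that its mean settles at its value for fair coins. This holds even if the score depends on the weights.

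At fixed $T$ and large $p$, that value can be entirely wrong. Under (3.6), the indicator of $\{|U|\le E_0e^{-u}N\}$ has mean $1-o(1)$ for an exponentially long time, while its equilibrium mean is $o(1)$. The time needed to reach equilibrium from every start is $\tau_{\rm seq}^{\kappa+o_p(1)}$, which outweighs the factor $N$ gained by parallel hardware.

### 10.2. What is not proved

We have not treated $p=3$, clamped inputs, or weights produced by training. The thresholds $p_0$ are not explicit.

For large $p$, Theorem 3.5 (ii) locates the mass of $M$ without giving a formula for it. Propositions 6.1 and 7.4 suggest that $M$ weights the wells by $e^{\kappa|U|/T}$, as a Gibbs law would at temperature $T/\kappa$. A proof would require an upper bound on the flow into a well, which we do not have.
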